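# The Price of Best-of-N Pivoting in Nyström Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly pivoted Cholesky approximates a kernel matrix by sampling columns in proportion to the residual diagonal. Several variants draw $N$ candidate columns in this way and choose greedily among them. One of these, robust blockwise random pivoting, was conjectured to need about as many columns as plain sampling. We determine the worst-case cost of such selection, using the density-ratio view of Best-of-$N$ from inference-time alignment.

Every selection rule comes within a factor $1+\varepsilon$ of the best rank-$r$ trace error in $O(r(1+1/\varepsilon)^N)$ rounds, whatever the size and spectrum of the matrix. For $r\ge N$ this is tight, both for the largest-diagonal rule and for robust blockwise random pivoting, so the conjecture is false. Keeping the candidate that most reduces the error takes $\Theta(r/\varepsilon+r\log N)$ rounds. Finally, a top-quantile rule attains the optimal $O(r/\varepsilon)$ for every $N$.

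## 1 Introduction

Kernel methods are often scaled to large data sets by the Nyström approximation, which rebuilds a positive semidefinite matrix $A$ from a few columns, called *pivots* [17]. The usual measure of error is the trace of the residual, which also controls the accuracy of sparse Gaussian process regression [5]. The benchmark is the trace error $\tau_r$ of the best rank-$r$ approximation. In the worst case, any method needs $r/\varepsilon$ pivots to reach $(1+\varepsilon)\tau_r$ [7, 13].

Pivots are commonly chosen either greedily or at random. Greedy methods maximize a score, such as the residual diagonal entry, and can be misled by outliers. *Randomly pivoted Cholesky* (RPC) samples in proportion to the residual diagonal. Chen, Epperly, Tropp and Webber [6] proved that RPC reaches expected error $(1+\varepsilon)\tau_r$ with
$$
\frac r\varepsilon+r\ln\frac{\operatorname{tr}A}{\varepsilon\tau_r}\tag{1}
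$$
pivots, and Epperly [9] recently sharpened the analysis.

The two approaches can be combined by drawing $N$ candidates as in RPC and choosing greedily among them. Schaub and Zaspel [14] score the candidates by a variational objective. *Robust blockwise random pivoting* (RBRP), due to Dong, Chen, Martinsson and Pearce [8], pivots greedily within the batch until little of its trace remains. Its authors found that it matches RPC in experiments, and conjectured that its pivot count is comparable to that of RPC. The existing analyses use the exact law of the RPC pivot, which selection changes. To our knowledge, no guarantee independent of the matrix has been given for these methods.

In this work we resolve the conjecture and determine the cost of selection in general. We start from an idea that Sriraman and Block [16] used for Best-of-$N$ (BoN) sampling from language models. They analyze a selection rule through quantiles and through the density ratio of its output to the proposal. That ratio is at most $N$ for every rule. It is at most $M$ for a rule that picks uniformly among the top $1/M$ fraction of the candidates. Their setting has a single selection. Ours has $k$ adaptive selections, over which the ratio can compound to $N^k$, and our main technical contribution is a potential function that avoids this loss.

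Our first result covers all selection rules.

**Theorem 1** (Informal version of Theorems 3 and 4). *Every rule that selects among $N$ candidates reaches error $(1+\varepsilon)\tau_r$ in $O(r(1+1/\varepsilon)^N)$ rounds. When $r\ge N$, the largest-diagonal rule and RBRP both need this many.*

Thus RBRP can need exponentially many pivots in its block size, on matrices where RPC needs $O(r/\varepsilon)$. This is a form of reward hacking: the diagonal entry is a proxy for the usefulness of a column, and a larger batch optimizes the proxy harder. Our second result shows that a milder loss remains even with an exact one-step score, and that regularization removes both losses.

**Theorem 2** (Informal version of Theorems 5 and 6). *Keeping the candidate that most reduces the error takes $\Theta(r/\varepsilon+r\log N)$ rounds. A top-quantile rule mixed with plain sampling takes $O(r/\varepsilon)$ rounds, for every score and every $N$.*

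Section 2 sets up the problem. Section 3 analyzes BoN pivoting, Section 4 gives the regularized rule, and Section 5 outlines the proofs. Section 6 extends the analysis to inexact samplers, and Section 7 discusses related work. The appendices contain complete proofs.

## 2 Preliminaries and Problem Setup

We first describe how pivots are chosen, and then the two quantities in which our guarantees are expressed.

### 2.1 The pivoting framework

Write $A\in\mathbb R^{n\times n}$ as the Gram matrix of vectors $z_1,\dots,z_n\in\mathbb R^m$. The matrix $\Sigma=\sum_i z_iz_i^\top$ has the same nonzero eigenvalues as $A$.

For a pivot set $S$, let $V$ be the orthogonal complement of $\{z_i:i\in S\}$, and let $y_i$ be the projection of $z_i$ onto $V$. The Nyström residual $A-A_{:,S}A_{S,S}^{+}A_{S,:}$ is the Gram matrix of the $y_i$. For a symmetric matrix $H$, let $H_V$ denote its compression to $V$, so that $\Sigma_V=\sum_iy_iy_i^\top$. We define the *error*, the *proposal* and the *gain* by
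$$
\rho=\sum_i\|y_i\|^2,\qquad \pi(i)=\frac{\|y_i\|^2}{\rho},\qquad g(i)=\frac{y_i^\top\Sigma_Vy_i}{\|y_i\|^2}.
$$
Adding a pivot $i$ with $y_i\ne0$ lowers $\rho$ by exactly $g(i)$. A subscript $t$ denotes the value after $t$ rounds. If the error reaches zero, the process stops and the error stays zero.

**Definition 1** ($N$-candidate rule). Starting from $S=\emptyset$, each round draws $N$ independent candidates from the current proposal and adds at least one of them to $S$. The choice may be randomized, and may depend on $A$ and on the whole history.

RPC is the case $N=1$. We study three further examples.

- *Diagonal BoN* keeps one candidate maximizing $\|y_i\|^2$.
- *Gain BoN* keeps one candidate maximizing $g(i)$.
- *RBRP* with tolerance $\eta\in(0,1)$ repeatedly pivots on the candidate with the largest current residual. It stops once the residual trace of the batch is at most $\eta$ times its value at the start of the round. The standard choice is $\eta=1/N$.

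The first two rules add one pivot per round. RBRP adds between $1$ and $N$, so a lower bound on its rounds is also a lower bound on its pivots.

### 2.2 What is the error compared with?

Fix an integer $r\ge1$ and write $\tau=\tau_r=\sum_{j>r}\lambda_j(A)$, with eigenvalues in decreasing order. We assume $\tau>0$, since otherwise every rule is exact after $r$ rounds. Cauchy interlacing gives $\lambda_j(\Sigma_V)\le\lambda_j(\Sigma)$. Hence, for every $V$ and every $x\ge0$,
$$
\sum_{j:\ \lambda_j(\Sigma_V)\le x}\lambda_j(\Sigma_V)\le\tau+rx.\tag{2}
$$

### 2.3 How far can selection move the proposal?

Call the first pivot added in a round its *leading pivot*, and let $q_t$ be its law given the first $t$ rounds. Following [4, 16], we measure its distance from the proposal by
$$
\mathcal E_M(q\,\|\,\pi)=\sum_i\big(q(i)-M\pi(i)\big)_+,\qquad M\ge1.
$$
Every set $B$ of indices satisfies
$$
q(B)\le M\pi(B)+\mathcal E_M(q\,\|\,\pi).\tag{3}
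$$
An index can be selected only if it is drawn. So every $N$-candidate rule has $q_t\le N\pi_t$, that is, $\mathcal E_N(q_t\|\pi_t)=0$. Our question is the following.

> *How many rounds does an $N$-candidate rule need to ensure $\mathbb E\rho_k\le(1+\varepsilon)\tau_r$ on every matrix, and which rules need the fewest?*

Throughout, $\varepsilon\in(0,1]$ and all implied constants are absolute.

## 3 The Performance of Best-of-$N$ Pivoting

We begin with a guarantee that holds even when an adversary chooses among the candidates.

**Theorem 3.** *There is an absolute constant $C$ such that every $N$-candidate rule, on every positive semidefinite matrix, has $\mathbb E\rho_k\le(1+\varepsilon)\tau_r$ whenever*
$$
k\ \ge\ 8r\Big(1+\frac1\varepsilon\Big)^N+C\,rN\ln\frac{2N}{\varepsilon}.
$$
*In particular, $O(r(1+1/\varepsilon)^N)$ rounds suffice.*

The leading term has a simple interpretation. At error $(1+\varepsilon)\tau$, the useful columns may carry only an $\varepsilon/(1+\varepsilon)$ fraction of the proposal. A rule can avoid them unless all $N$ candidates are useful. The next result shows that two natural rules behave in just this way.

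**Theorem 4.** *For all $r,N\ge1$, $\varepsilon\in(0,1]$ and $\eta\in(0,1)$, there is a matrix with $\operatorname{tr}A\le4\tau_r$ on which diagonal BoN and RBRP both have $\mathbb E\rho_k>(1+\varepsilon)\tau_r$ for all*
$$
k\ \le\ \frac{1}{528}\,\min\Big\{1,\frac rN\Big\}\cdot r\Big(1+\frac1\varepsilon\Big)^N .
$$
*The same holds if candidates are drawn without replacement.*

The two theorems match up to a constant when $r\ge N$, and up to $O(N/r)$ otherwise. Because $\operatorname{tr}A\le4\tau_r$, the bound (1) is $O(r/\varepsilon)$ on this matrix. RBRP therefore does not satisfy (1), even up to a factor polynomial in $N$, and no choice of tolerance repairs this.

The failure does not require exponentially large matrices. Let
$$
A=I_h\oplus N^{-2}\mathbf 1\mathbf 1^\top,
$$
where the second block has size $hN^2$, so that $\tau_1=h$. RPC has expected error at most $(1+2^{-k})\tau_1$ after $k$ pivots. RBRP with $\eta=1/N$ ignores the second block whenever some candidate comes from the first. With probability at least $1-h(2/3)^N$, its first $\lfloor h/2\rfloor$ pivots therefore leave error at least $1.5\,\tau_1$.

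Replacing the diagonal score by the true gain removes the exponential loss, but a dependence on $N$ remains.

**Theorem 5.** *For $r\ge2$, the number of rounds that gain BoN needs to ensure $\mathbb E\rho_k\le(1+\varepsilon)\tau_r$ on every matrix is*
$$
\Theta\big(r/\varepsilon+r\log N\big).
$$
*Moreover, for $N\ge2^{32}$ there is a matrix on which $\mathbb E\rho_k\ge N^{1/4}\tau_r/128$ for all $k\le(r\log_2N)/60$.*

The cause is that the gain looks only one step ahead. A large batch finds rare columns with slightly greater immediate gain than the columns that would finish the approximation.

## 4 Optimal Pivoting for Every Batch Size

In both lower bounds, additional candidates make the algorithm worse. We now separate the batch size from the strength of selection, using the top-quantile selector of [16].

**Definition 2** (Regularized BoN). Fix $M\ge1$, $\gamma\in[0,1]$ and a score, which may depend on the history. With probability $\gamma$, keep the first candidate. Otherwise, keep a uniformly random one of the $\lceil N/M\rceil$ highest-scoring candidates, counted with multiplicity.

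**Theorem 6.** *For every $N$, every score and every $\gamma>0$, regularized BoN has $\mathbb E\rho_k\le(1+\varepsilon)\tau_r$ whenever*
$$
k\ \ge\ \big\lceil r\log_2(1600M)\big\rceil+\frac r\gamma\Big(\frac1\varepsilon+\ln\frac{2^{14}M^2}{\varepsilon}\Big).
$$
*If the score is the gain, the same holds for every $\gamma\in[0,1]$ with $r/\gamma$ replaced by $r$.*

For constant $M$ and $\gamma$, this is the optimal $O(r/\varepsilon)$, and $N$ does not appear. With the gain as the score, the bound is $(1+o(1))r/\varepsilon$ as $\varepsilon\to0$, so the leading constant is optimal as well. Taking $M=N$ and $\gamma=0$ gives gain BoN, so by Theorem 5 the term $r\log M$ cannot be removed.

The proof allows arbitrary further pivots after the leading one, which gives a simple repair of RBRP. If each round first pivots on its first candidate, then $O(r/\varepsilon)$ rounds suffice, and hence $O(Nr/\varepsilon)$ pivots.

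## 5 Proof Techniques

Each upper bound has two phases. The first removes all dependence on the spectrum and uses only the density ratio. Let $k_0(M)=\lceil r\log_2(1600M)\rceil$.

**Lemma 1.** *If the leading pivots satisfy $q_t\le M\pi_t$ in every round, then $\mathbb E\rho_{k_0(M)}\le2^{14}M^2\tau$.*

The second phase lowers the error from this level to $(1+\varepsilon)\tau$.

### 5.1 Proof Sketch of Lemma 1

Give each column a weight $D_i\in[0,L]$, initially zero. For parameters $a,L,\theta$ chosen later, set
$$
H=\theta I+\sum_i(1-D_i)z_iz_i^\top,\qquad G=H+a\sum_i(L-D_i)z_iz_i^\top .
$$
We keep $H_V$ positive definite and track $\Phi=\det G_V/\det H_V\ge1$. The leading eigenvalues nearly cancel in this ratio. As a result, $\ln\Phi$ starts at $O(r\log2M)$, however large those eigenvalues are.

A pivot never increases $\Phi$. If a typical pivot decreases it substantially, the round makes progress. If not, raising the weights of the likely pivots decreases $\Phi$ instead.

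The obstacle is that those weights might exceed $L$. Positivity of $H_V$ shows that such columns have proposal mass $O(1/L)$ while the error is large. By (3), selection raises this to at most $O(M/L)$. Taking $L$ to be a large multiple of $M$ makes $\Phi$ contract in every round.

### 5.2 Proof Sketch of Theorems 3 and 6

Any rule gains at least as much as its worst candidate. The gain of a candidate is the conditional expectation of an eigenvalue of $\Sigma_V$ drawn in proportion to its size. By Jensen's inequality, the smallest of $N$ gains is on average at least the smallest of $N$ such eigenvalues. Inequality (2) bounds every quantile of this eigenvalue, which gives an expected decrease of at least
$$
\frac{(\rho-\tau)_+^{N+1}}{(N+1)\,r\rho^N}.
$$
Integrating this recursion proves Theorem 3. For Theorem 6, the density ratio is at most $M$, and the expected decrease is at least $\gamma$ times that of RPC.

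### 5.3 Proof Sketch of the Lower Bounds

For Theorem 4, we spread each important direction over many columns with tiny diagonal entries. Both rules then prefer any unimportant column. We also give the important directions graded sizes, so that a rule forced to take one usually takes a small one.

For Theorem 5, we use rank-two blocks that two pivots would nearly eliminate. Each block also contains a chain of about $\log N$ rare columns, each with slightly greater gain than those two when its turn comes. Gain BoN follows the chains.

## 6 Performance Under Inexact Sampling

The first phase does not require the pivot to come from a batch, or the density ratio to be bounded. Consider any process in which each round draws a leading pivot from a history-dependent law $q_t\ll\pi_t$ and then adds arbitrary further pivots.

**Theorem 7.** *Suppose that $\mathcal E_M(q_t\|\pi_t)\le\delta$ almost surely in every round. Then, for all $u\ge1$ and $k\ge0$,*
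$$
\mathbb P\big(\rho_k>32M^2u^4\,\tau_r\big)\le\Big(\delta+\frac2u\Big)^k\,(25Mu^3)^r.
$$

Sampling errors therefore need not be summable over the rounds. For $M=1$, the hypothesis bounds the total variation distance. Taking $\delta=1/2$ and $u=8$ shows that any sampler within distance $1/2$ of the proposal reaches error $O(\tau_r)$ in $O(r+\log(1/\beta))$ rounds, with probability $1-\beta$.

Similarly, $\mathrm{KL}(q_t\|\pi_t)\le\kappa$ implies $\mathcal E_M(q_t\|\pi_t)\le(\kappa+1)/\ln M$, by Markov's inequality for the positive part of the log-ratio. Such a sampler reaches error $e^{O(\kappa+1)}\tau_r$ in $O(r(\kappa+1)+\log(1/\beta))$ rounds, with the same probability.

## 7 Discussion and Related Work

We have determined the worst-case cost of choosing among $N$ random pivots. It is exponential in $N$ for the diagonal score, logarithmic for the gain, and independent of $N$ after regularization. These are worst-case statements, and they are consistent with the good empirical performance of RBRP. We have not optimized constants. A factor $N/r$ remains between Theorems 3 and 4 when $r<N$. It would also be useful to identify classes of kernels on which selection provably helps.

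**Random pivoting.** Deshpande and Vempala [7] compared adaptive sampling with volume sampling, and Guruswami and Sinop [13] proved that volume sampling attains the optimal column count. Our second phase extends the trace recursion of [6]. Epperly [9] bounds the probability of each RPC pivot sequence by a determinant, whereas our first phase uses a ratio of determinants with adaptive weights. Maintaining positivity while changing weights is reminiscent of the barrier method of Batson, Spielman and Srivastava [2]. Theorem 3 includes an $O(r/\varepsilon)$ bound for RPC itself, but our subject is $N\ge2$ and we claim no priority for that case. Accelerated RPC [10] also draws batches, but uses rejection sampling to preserve the law of RPC exactly.

**Greedy selection.** Smola and Schölkopf [15] proposed maximizing the gain over a uniformly sampled batch. Greedy selection over all columns is analyzed in [1, 11], with bounds that depend on the matrix. Our instance for Theorem 4 builds on the outlier example against greedy pivoting in [6]. Our instance for Theorem 5 is in the spirit of the lower bound in [1] and of the classical example against greedy set cover.

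**Best-of-$N$.** The density-ratio viewpoint and the top-quantile selector are taken from Sriraman and Block [16], who build on the analysis of approximate rejection sampling in [4]. The related fact that additional candidates can worsen $k$-means++ seeding was established in [3, 12].

## Appendix A: Proofs for the First Phase

We prove Theorem 7 and then deduce Lemma 1.

### A.1 Proof of Theorem 7

Set
$$
L=4Mu,\qquad a=2u^2,\qquad \theta=aL\tau/r,
$$
so that the threshold in the theorem is $aL^2\tau$. For $D\in[0,L]^n$, define
$$
H(D)=\theta I+\sum_i(1-D_i)z_iz_i^\top,\qquad G(D)=H(D)+a\sum_i(L-D_i)z_iz_i^\top.
$$
Call $(V,D)$ *admissible* if $H(D)_V\succ0$. Since $G(D)\succeq H(D)$, every admissible pair satisfies
$$
\Phi(V,D):=\frac{\det G(D)_V}{\det H(D)_V}\ge1.
$$
Determinants on the zero space equal one.

**Initial value.** The pair $(\mathbb R^m,0)$ is admissible. Bounding the first $r$ factors by $1+aL$ and the others by $\exp(aL\lambda_j/\theta)$ gives
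$$
\Phi_0=\prod_j\Big(1+\frac{aL\lambda_j}{\theta+\lambda_j}\Big)\le(1+aL)^re^{aL\tau/\theta}=\big(e(1+8Mu^3)\big)^r\le(25Mu^3)^r.\tag{4}
$$

**Effect of a pivot.** Let $T$ be positive definite on $V$, and let $y\in V$ be nonzero. By Cramer's rule in an orthonormal basis containing $y/\|y\|$, the compression of $T$ to $V\cap y^\perp$ has determinant $\det T\cdot y^\top T^{-1}y/\|y\|^2$. So adding a pivot $i$ with $y_i\neq0$ preserves admissibility and multiplies $\Phi$ by
$$
X_i=\frac{y_i^\top G_V^{-1}y_i}{y_i^\top H_V^{-1}y_i}\in(0,1].\tag{5}
$$
A pivot with $y_i=0$ changes nothing, and we set $X_i=1$ in that case.

Now consider a round that starts from an admissible pair with $\rho>aL^2\tau$. We will update $D$, using only the past, so that $\Phi$ contracts in expectation.

**Most weights can still be raised.** Define
$$
\Delta_i=\frac{q(i)}{2\,y_i^\top H_V^{-1}y_i},\qquad \Gamma=\sum_i\Delta_i\,y_iy_i^\top,\qquad B=\{i:D_i+\Delta_i\le L\},
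$$
with $\Delta_i=0$ when $y_i=0$. Then $\operatorname{tr}(H_V^{-1}\Gamma)=1/2$, so $\Gamma\preceq H_V/2$. In particular $H_V-\Gamma\succeq0$, which says that
$$
\sum_i(D_i+\Delta_i)\,y_iy_i^\top\preceq\theta I_V+\Sigma_V.
$$
Let $Q$ be the spectral projector of $\Sigma_V$ onto its eigenvalues above $\theta$. Taking the trace against $Q$ gives
$$
L\sum_{i\notin B}\|Qy_i\|^2\le\sum_{j:\ \lambda_j(\Sigma_V)>\theta}\big(\theta+\lambda_j(\Sigma_V)\big)\le2\rho.
$$
For the remaining eigenvalues, (2) gives
$$
\sum_i\|(I-Q)y_i\|^2\le\tau+r\theta\le2aL\tau\le\frac{2\rho}L.
$$
Together these bounds show that $\pi(B^c)\le4/L=1/(Mu)$. By (3),
$$
q(B^c)\le\delta+1/u.\tag{6}
$$

**Contraction.** Let $\bar x=\sum_{i\in B}q(i)X_i$.

*Case 1: $\bar x\le1/u$.* Leave $D$ unchanged. By (5) and (6), the leading pivot multiplies $\Phi$ by a factor whose expectation is at most $\bar x+q(B^c)\le\delta+2/u$. Further pivots cannot increase $\Phi$.

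*Case 2: $\bar x>1/u$.* Before adding any pivot, replace $D_i$ by $D_i+\Delta_i$ for each $i\in B$. The weights remain in $[0,L]$. With $\Gamma_B=\sum_{i\in B}\Delta_iy_iy_i^\top$, the new compressions are
$$
H'_V=H_V-\Gamma_B\succeq H_V/2,\qquad G'_V=G_V-(1+a)\Gamma_B\succeq H'_V.
$$
The new pair is therefore admissible. For $0\preceq E\preceq I$, we have $1-\operatorname{tr}E\le\det(I-E)\le e^{-\operatorname{tr}E}$. Since $\operatorname{tr}(H_V^{-1}\Gamma_B)\le1/2$ and $\operatorname{tr}(G_V^{-1}\Gamma_B)=\bar x/2$, it follows that
$$
\det H'_V\ge\tfrac12\det H_V,\qquad \det G'_V\le e^{-(1+a)\bar x/2}\det G_V\le e^{-u}\det G_V.
$$
So the update multiplies $\Phi$ by at most $2e^{-u}\le2/u$. By (5), applied to the new pair, the pivots of this round cannot increase it.

**Conclusion.** Let $E_t=\{\rho_t>aL^2\tau\}$, and leave $D$ unchanged outside this event. The error never increases, so $E_{t+1}\subseteq E_t$. Hence
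$$
\mathbb E[\Phi_{t+1}\mathbf 1_{E_{t+1}}]\le\mathbb E[\Phi_{t+1}\mathbf 1_{E_t}]\le(\delta+2/u)\,\mathbb E[\Phi_t\mathbf 1_{E_t}].
$$
Since $\Phi_k\ge1$, we obtain $\mathbb P(E_k)\le(\delta+2/u)^k\Phi_0$. Now apply (4). ∎

### A.2 Proof of Lemma 1

Apply Theorem 7 with $\delta=0$ and $k=k_0(M)$. Then $2^k\ge(1600M)^r$, and $k-3r\ge8$ because $\log_21600>10$. For $u\ge4$, the bound in the theorem is
$$
2^{-k}(1600M)^r(4/u)^{k-3r}\le(4/u)^8.
$$
Substituting $x=(u/4)^4$ gives $\mathbb P(\rho_k>2^{13}M^2\tau x)\le x^{-2}$ for all $x\ge1$. Integrating this tail yields $\mathbb E\rho_k\le2^{14}M^2\tau$. ∎

## Appendix B: Supporting Lemmas

The first lemma bounds the progress in one round. The second turns such a bound into a number of rounds.

**Lemma 2.** *At any state with $\rho>0$, independent draws $I_1,\dots,I_N\sim\pi$ satisfy*
$$
\mathbb E\,g(I_1)\ge\frac{(\rho-\tau)_+^2}{r\rho},\qquad \mathbb E\min_{l\le N}g(I_l)\ge\frac{(\rho-\tau)_+^{N+1}}{(N+1)\,r\rho^N}.
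$$

*Proof.* Assume $\rho>\tau$. Let $(\mu_j,v_j)$ be orthonormal eigenpairs of $\Sigma_V$. The largest $r$ eigenvalues sum to at least $\rho-\tau$. By Cauchy–Schwarz,
$$
\mathbb E\,g(I_1)=\frac{\sum_j\mu_j^2}{\rho}\ge\frac{(\rho-\tau)^2}{r\rho}.
$$

For the second claim, draw $(I,J)$ with $\mathbb P(I=i,J=j)=\langle y_i,v_j\rangle^2/\rho$, and put $\Lambda=\mu_J$. Then $I\sim\pi$, $\mathbb P(J=j)=\mu_j/\rho$ and $\mathbb E[\Lambda\mid I]=g(I)$. By (2),
$$
\mathbb P(\Lambda>x)\ge\frac{\rho-\tau-rx}{\rho}.
$$
Take $N$ independent copies of $(I,\Lambda)$. The minimum is concave, so Jensen's inequality conditional on $I_1,\dots,I_N$ gives
$$
\mathbb E\min_lg(I_l)\ge\mathbb E\min_l\Lambda_l\ge\int_0^{(\rho-\tau)/r}\Big(\frac{\rho-\tau-rx}{\rho}\Big)^Ndx.
$$
The integral equals the stated bound. ∎

**Lemma 3.** *Suppose that $q_t\le M\pi_t$ in every round. Suppose also that, for some $c>0$ and integer $d\ge1$, the conditional expected decrease of the error in each round is at least $c(\rho-\tau)_+^{d+1}/\rho^d$. Then $\mathbb E\rho_k\le(1+\varepsilon)\tau$ whenever*
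$$
k\ge k_0(M)+\frac1c\Big(\ln\frac{2^{14}M^2}{\varepsilon}+\sum_{j=1}^d\frac{(1+1/\varepsilon)^j-1}{j}\Big).
$$

*Proof.* Let $\psi(s)=s^{d+1}/(1+s)^d$ for $s>0$, and $\psi(s)=0$ otherwise. This function is nondecreasing. It is also convex, being the perspective of $x\mapsto x_+^{d+1}$ evaluated at $(s,1+s)$. By Jensen's inequality, the numbers $s_t=\mathbb E\rho_t/\tau-1$ satisfy
$$
s_t-s_{t+1}\ge c\,\psi(s_t).
$$
Lemma 1 gives $s_{k_0}\le\bar s:=2^{14}M^2$.

Suppose that $s_k>\varepsilon$. For $k_0\le t<k$, monotonicity of $\psi$ gives $\int_{s_{t+1}}^{s_t}ds/\psi(s)\ge c$. Sum over $t$ and substitute $x=1+1/s$ to get
$$
c(k-k_0)<\int_\varepsilon^{\bar s}\frac{ds}{\psi(s)}=\int_{1+1/\bar s}^{1+1/\varepsilon}\frac{x^d}{x-1}\,dx\le\ln\frac{\bar s}\varepsilon+\sum_{j=1}^d\frac{(1+1/\varepsilon)^j-1}{j}.
$$
The last step uses $x^d/(x-1)=1/(x-1)+\sum_{j=0}^{d-1}x^j$. This contradicts the assumption on $k$. ∎

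## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 3

The leading pivot is one of the candidates, so the error falls by at least $\min_lg(I_l)$. By Lemma 2, we may apply Lemma 3 with $M=d=N$ and $c=1/((N+1)r)$.

Let $Y=1+1/\varepsilon\ge2$. Since $N/(N-l)\le l+1$ for $0\le l<N$,
$$
\sum_{j=1}^N\frac{Y^j}{j}\le\frac{Y^N}{N}\sum_{l\ge0}(l+1)2^{-l}=\frac{4Y^N}{N}.
$$
It therefore suffices that
$$
k\ge k_0(N)+(N+1)\,r\ln(2^{14}N^2/\varepsilon)+8rY^N,
$$
which proves the first claim. The second follows from $N\ln(2N)=O(2^N)$ and $N\ln(1/\varepsilon)\le\ln Y^N\le Y^N$. ∎

### C.2 Proof of Theorem 6

Index $i$ appears $N\pi(i)$ times in the batch in expectation. As in [16], the top-quantile step therefore selects it with probability at most $N\pi(i)/\lceil N/M\rceil\le M\pi(i)$. The first candidate has law $\pi\le M\pi$. Hence $q\le M\pi$.

Gains are nonnegative, so the expected decrease is at least $\gamma\,\mathbb E\,g(I_1)$. By Lemma 2, we may apply Lemma 3 with $d=1$ and $c=\gamma/r$, which gives the stated bound.

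If the score is the gain, the average of the top gains in a batch is at least the average of all of them. The expected decrease is then at least $\mathbb E\,g(I_1)$ for every $\gamma$, and we may take $c=1/r$. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

The error never increases, so it suffices to treat the largest integer $k$ in the stated range. Write $p=\varepsilon/(1+\varepsilon)$.

**The matrix.** Let $J=\lfloor\log_2r\rfloor$, and set
$$
m_j=\varepsilon(1+1/N)\,e^{-5j/N}\quad(0\le j\le J),\qquad m_{J+1}=0.
$$
The matrix $A$ is block diagonal. Its first block is the *background* $I_h/h$, where $h$ will be large. This is followed by *signal blocks* of classes $0,1,\dots,J$, in that order.

Class $j$ has $n_j$ blocks, where $n_j=2^{J-1-j}$ for $j<J$ and $n_J=1$. Each is a multiple of an all-ones matrix and has trace $w_j=(m_j-m_{j+1})/n_j$. Thus the classes from $j$ onward have total trace $m_j$. Choose the block sizes successively so that the diagonal entry of each signal block is less than $\eta/N$ times that of the preceding block.

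There are $2^J\le r$ signal blocks, each of rank one, so $1-r/h\le\tau\le1$. Also $\operatorname{tr}A=1+m_0\le3$, which is at most $4\tau$ once $h\ge4r$.

**Behavior of the rules.** A background pivot removes one diagonal entry. A signal pivot removes its whole block. Neither changes any other entry.

In each round, both rules touch only the earliest block represented in the batch. This is immediate for diagonal BoN. RBRP processes the candidates from that block first. The other candidates have total trace less than $\eta$ times a single diagonal entry of that block, so RBRP stops before reaching them.

**Loss per round.** A block of class $j$ is therefore removed only if all $N$ candidates come from classes $j$ or later. During the first $k$ rounds the background retains trace at least $1-\xi$, where $\xi=kN/h$. The conditional probability of this event is thus at most
$$
\Big(\frac{m_j}{m_j+1-\xi}\Big)^N\le(1-\xi)^{-N}\varphi(m_j)^N,\qquad\varphi(x)=\frac x{1+x}.
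$$
On $(0,2]$, the derivative of $\ln\varphi$ with respect to $\ln x$ is $1/(1+x)\in[1/3,1]$. Hence
$$
\varphi(m_0)^N\le e\,p^N,\qquad\varphi(m_j)^N\le e^{-5j/3}\varphi(m_0)^N\le4^{-j}e\,p^N.
$$
For large $h$, the probability is at most $3\cdot4^{-j}p^N$.

Next, $m_0\le2\varepsilon$ and $2^J>r/2$. These give $w_j\le40\cdot2^j\varepsilon/(Nr)$ for $j<J$, and $4^{-J}w_J\le8\varepsilon/r^2$. The expected signal trace removed in a round is therefore at most
$$
3p^N\Big(\frac{80\varepsilon}{Nr}+\frac{8\varepsilon}{r^2}\Big)\le\frac{264\,\varepsilon\,p^N}{r\min\{r,N\}}.
$$

**Conclusion.** By the choice of $k$, the expected signal trace removed in $k$ rounds is at most $\varepsilon/(2N)$. Thus
$$
\mathbb E\rho_k\ge1+\varepsilon+\frac{\varepsilon}{2N}-\xi,
$$
which exceeds $(1+\varepsilon)\tau$ for large $h$.

Finally, every index has proposal probability at most $1/(h(1-\xi))$. The probability that any of the $k$ batches contains a repeated index therefore tends to zero as $h\to\infty$. Sampling with and without replacement can be coupled to agree outside that event. Since the error is at most $3$, the strict inequality also holds without replacement for large $h$. ∎

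### D.2 Proof of Theorem 5

The upper bound is Theorem 6 with $M=N$ and $\gamma=0$.

The lower bound $r/\varepsilon$ holds for every choice of columns [7, 13], and we recall the example. Take $r$ diagonal blocks $\mathbf 1\mathbf 1^\top+\sigma I_h$, so that $\tau=r(h-1)\sigma$. A block containing $k_j$ pivots has residual trace $(h-k_j)\sigma(1+1/(\sigma+k_j))$. By convexity, any $k$ pivots leave
$$
\frac\rho\tau\ge\frac{h-k}{h-1}\Big(1+\frac1{\sigma+k/r}\Big).
$$
If $k<r/\varepsilon$, this exceeds $1+\varepsilon$ for large $h$ and small $\sigma$.

For $N<2^{32}$, we have $r\log N=O(r/\varepsilon)$, so nothing more is needed. For $N\ge2^{32}$, we prove the last assertion of the theorem, with an error ratio that is also at least $4$. This supplies the term $r\log N$.

**The matrix.** Set
$$
b=\lfloor r/2\rfloor,\qquad K=\lfloor\tfrac14\log_2N\rfloor\ge8,\qquad\sigma=4^{-K}/K.
$$
In $\mathbb R^K$, let $f=\sum_{l\text{ odd}}2^{-l}e_l$ and $f'=\sum_{l\text{ even}}2^{-l}e_l$. A *block* consists of the vectors
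$$
\frac{f+f'}{\sqrt2},\qquad\frac{f-f'}{\sqrt2},\qquad\sqrt\sigma\,e_1,\ \dots,\ \sqrt\sigma\,e_K.
$$
It contributes $ff^\top+f'f'^\top+\sigma I$ to $\Sigma$. Let $A$ be the Gram matrix of $b$ mutually orthogonal copies of this block. Then $\tau\le bK\sigma=b4^{-K}$ and $\rho_0\le b$. Since $b\ge r/3$ and $K\ge(\log_2N)/5$, it suffices to treat $k\le bK/4$.

**Gains within a block.** Say that a block is at *stage* $l$ if its pivots are exactly $\sqrt\sigma e_1,\dots,\sqrt\sigma e_{l-1}$. Call $\sqrt\sigma e_l$ its *next vector*.

Let $l\le K-1$ and $w=4^{-l}$. The next vector has gain $\sigma+w$, and later coordinate vectors have smaller gain. Let $\alpha\ge\beta$ be the squared norms of the residuals of $f$ and $f'$, in decreasing order. They satisfy
$$
w\le\alpha\le\tfrac{16}{15}w,\qquad\tfrac14w\le\beta\le\tfrac4{15}w.
$$
Each of $(f\pm f')/\sqrt2$ has gain $\sigma+(\alpha^2+\beta^2)/(\alpha+\beta)$. This is less than $\sigma+w$, because
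$$
\alpha(\alpha-w)\le\tfrac{16}{225}w^2<\tfrac{11}{60}w^2\le\beta(w-\beta).
$$
So the next vector is the unique maximizer of the gain in its block.

**Bookkeeping.** For the analysis, we maintain a counter $l$ and a set of *live* blocks, each at stage $l$ or $l+1$. Initially $l=1$ and every block is live. Blocks are discarded in two ways.

1. Before a round, if fewer than $b/(8K)$ live blocks are at stage $l$, discard those blocks and increase $l$ by one.
2. After a round, if the pivot lies in a live block but is not the next vector of a stage-$l$ block, discard that block.

We stop the bookkeeping if fewer than $b/2$ blocks remain live. Until then, each live block contains at least $l-1$ pivots, so $l-1\le2k/b\le K/2$. Every live block is therefore at a stage at most $K/2+2\le K-1$, and the comparison of gains above applies.

The counter increases at most $K$ times. So at most $b/8$ blocks are discarded in the first way.

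At the start of each round, at least $b/(8K)$ live blocks are at stage $l$. Their next vectors have total proposal mass at least $\sigma/(8K)$. If the batch contains one of them, the pivot is either such a vector or lies in a block already discarded, and nothing new is discarded. Since $N\ge16^K$ and $K\ge8$, the batch misses all of them with probability at most
$$
\exp\Big(-\frac{N\sigma}{8K}\Big)\le\exp\Big(-\frac{4^K}{8K^2}\Big)\le\frac1{2K}.
$$
So the expected number of blocks discarded in the second way is at most $k/(2K)\le b/8$.

**Conclusion.** At most $b/4$ blocks are discarded in expectation. By Markov's inequality, with probability at least $1/2$ there are at least $b/2$ live blocks after $k$ rounds. Each has residual trace at least $4^{-K/2-2}$. Therefore
$$
\mathbb E\rho_k\ge\frac b4\cdot\frac{2^{-K}}{16}\ge\frac{2^K}{64}\,\tau\ge\max\Big\{4,\ \frac{N^{1/4}}{128}\Big\}\,\tau.\qquad∎
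$$
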